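# Semi-supervised Group DRO: Which Regularizers Let a Few Labels Suffice?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study min-max regret regression over groups that have plenty of unlabeled data and few labels. As in the model of Awasthi, Kale and Pensia (2024), each group can borrow a predictor whose regret on that group is at most $\Delta$. For the squared loss and a convex class, the known guarantee is of order $\sqrt{\mathsf{OPT_R}+\Delta}$, where $\mathsf{OPT_R}$ is the optimal worst-group regret. We ask for which classes a dimension-free number of labels removes the square root.

For linear predictors constrained by a block-separable convex penalty, we give a complete answer. The best approximation factor for $\mathsf{OPT_R}+\Delta$ is $\Theta(\kappa)$, where $\kappa\in[1,\infty]$ is the asymmetry of the penalty's Bregman divergence. When $\kappa$ is finite, an algorithm based on convex programming attains leading constant one on $\mathsf{OPT_R}$, under arbitrary misspecification. For ridge constraints and $\Delta=0$, its excess regret with $n$ labels per group is $\widetilde O(\sqrt{\mathsf{OPT_R}/n}+1/n)$, and the leading term is optimal. For lasso constraints the square root cannot be removed, even by improper learners, until the number of labels is proportional to the dimension.

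**Keywords:** semi-supervised, group DRO, min-max regret, regularization, Bregman divergence

## 1. Introduction

A predictor that serves many groups of users should not be much worse on any group than the predictor that group would have chosen. Group distributionally robust optimization (DRO) with the regret criterion formalizes this requirement (Sagawa et al., 2020; Agarwal and Zhang, 2022). It is hard to meet when most groups are *sparse*, that is, have far fewer labels than the model has parameters.

Awasthi et al. (2024) proposed a semi-supervised remedy. Suppose that, for each sparse group, the optimal predictor of some data-rich (*dense*) group has regret at most $\Delta$ on it. One can then pseudo-label the sparse group and solve the resulting min-max problem. For the squared loss and a convex class $\mathcal F$, their Theorem 6 bounds the worst-group regret by

$$O\Big(\mathsf{OPT_R}+\Delta+\max_g\sqrt{L_g^*(\mathsf{OPT_R}+\Delta)}\Big),\tag{1}$$

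where $L_g^*$ is the best loss in $\mathcal F$ on group $g$. The square root disappears if each sparse group's optimum is in the relative interior of $\mathcal F$. In regularized regression, however, the constraint is meant to be active and the labels are noisy. The square root then dominates (1) whenever the groups admit a good compromise.

This raises the question that we study: *once each group nearly knows its own optimum, for which regularizers do a few labels suffice to find the compromise?* Our results are the following.

1. We give an algorithm that estimates one Lagrange multiplier per group and then solves convex programs. If the penalty has finite asymmetry $\kappa$, its regret tends to $\mathsf{OPT_R}$ as $\Delta,\epsilon\to0$, using $\widetilde O(1/\epsilon)$ labels per group in any dimension (Theorem 2).
2. We give a second algorithm with regret $O(\kappa)(\mathsf{OPT_R}+\Delta+\epsilon)$. For every block-separable penalty, no learner with a dimension-free number of labels improves the factor $\kappa$ by more than a constant (Theorems 3 and 4).
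3. We show that (1) is tight for the lasso, even with a number of labels proportional to the dimension. We also show that the rate of our first algorithm is optimal for ridge, up to a doubly logarithmic term (Theorems 6 and 7).
4. We extend both algorithms to finite unlabeled samples (Theorem 8).

### 1.1. Related Work

The closest work is that of Awasthi et al. (2024), from which we take the model and the similarity assumption. Their finite-sample algorithm also uses a few labels per sparse group, to decide whether and how to pseudo-label it. Its guarantee has an additive term proportional to $\max_gL_g^*$. Their lower bounds involving $L_g^*$ concern the zero-one loss and do not settle whether (1) is tight.

Supervised multi-distribution learning is well understood (Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024), and its label cost grows with the complexity of the class. In the semi-supervised setting, Wegel et al. (2025a) obtain optimal trade-offs by first estimating structured task parameters. Wegel et al. (2025b) do so for Bregman losses, with a label cost governed by classes that contain the tasks' Bayes predictors. We assume nothing about the Bayes predictors, and in general they cannot be learned from the labels we allow.

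The reciprocal of $\kappa$ is the symmetry coefficient of Bauschke et al. (2017). Its positivity is tied to the engulfing property in the theory of the Monge–Ampère equation, under which the Bregman divergence behaves like a quasi-metric (Forzani and Maldonado, 2004). Our Lemma 9 is a quantitative statement in that spirit.

We also borrow three statistical ideas. The debiased lasso reads a gradient off the optimality conditions (van de Geer et al., 2014). Median-of-means tournaments compare predictors in pairs (see Lugosi and Mendelson, 2019). A validation set can be reused until it first rejects (Dwork et al., 2015).

### 1.2. Notation

Let $\mathcal G$ be a set of $k$ groups. Group $g$ has a distribution $P_g$ over $(x,y)\in\mathbb R^d\times[-1,1]$ with finite $\Sigma_g=\mathbf E[xx^\top]$. Write $\|v\|_g^2=v^\top\Sigma_gv$.

A *penalty* is a convex function $R:\mathbb R^d\to[0,\infty)$ with $R(0)=0$ and bounded sublevel sets. For a budget $B>0$, the class is
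$$\mathcal F=\{w:R(w)\le B\},$$
and we identify $w$ with the predictor $x\mapsto\langle w,x\rangle$. Neither $B$ nor the features are bounded, so uniform convergence over $\mathcal F$ gives no dimension-free guarantee.

A *block sum* of a penalty $\phi$ on $\mathbb R^m$ is a penalty $R(w)=\sum_i\phi(w_i)$ with any number of blocks $w_i\in\mathbb R^m$.

### 1.3. Metrics of Interest

For any $f:\mathbb R^d\to\mathbb R$, let $\mathsf{Loss}_g(f)=\mathbf E_{P_g}(f(x)-y)^2$. Let $w_g^*$ minimize this loss over $\mathcal F$, with value $L_g^*$. Define
$$\mathsf{Regret}_g(f)=\mathsf{Loss}_g(f)-L_g^*,\qquad \mathsf{OPT_R}=\min_{w\in\mathcal F}\max_g\mathsf{Regret}_g(w).$$
First-order optimality and $|y|\le1$ give

$$\|w-w_g^*\|_g^2\le\mathsf{Regret}_g(w)\ \text{ for } w\in\mathcal F,\qquad \mathsf{Regret}_g(0)\le1.\tag{2}$$

### 1.4. Failure of Pseudo-labeling with an Active Constraint

**Example 1.** *Let $\mathcal F=[-1,1]$, and let $x=A$ almost surely in two groups, for a small $A>0$. Group 1 has $y=-A$ and group 2 has $y=1$.*

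The two optimizers are $-1$ and $1$. The choice $w=1$ shows that $\mathsf{OPT_R}\le4A^2$. Pseudo-labeling each group by its exact optimizer produces a symmetric problem, whose solution is $w=0$. This solution has regret $2A-A^2$ on group 2.

The pseudo-labels record where a group's optimum lies, but not how hard the group presses against the constraint there. For a differentiable penalty the missing information is a single number in any dimension, namely the Lagrange multiplier. The difficulty is that we know the optimum only up to regret $\Delta$, and the normal direction of $\mathcal F$ may vary greatly among such points.

## 2. Structural Assumptions

**Assumption 1 (Similarity).** *The learner is given a list $\mathcal H\subseteq\mathcal F$ of at most $k$ predictors. For every group $g$, some $h\in\mathcal H$ has $\mathsf{Regret}_g(h)\le\Delta$.*

When $\mathcal H$ consists of the optimizers of the dense groups, this is the assumption of Awasthi et al. (2024). The list may instead consist of empirical minimizers trained on separate data. Our algorithms know neither $\Delta$ nor which predictor suits which group.

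The relevant property of the class is the following.

**Definition 1 (Asymmetry).** *For a differentiable convex $R$, let $D_R(u,v)=R(u)-R(v)-\langle\nabla R(v),u-v\rangle$. The asymmetry $\kappa(R)$ is the least $\kappa\ge1$ such that*
$$D_R(u,v)\le\kappa\,D_R(v,u)\quad\text{for all }u,v.$$
*We set $\kappa(R)=\infty$ if there is no such number or $R$ is not differentiable.*

A block sum of $\phi$ has asymmetry $\kappa(\phi)$. The standard penalties behave as follows.

- Ridge has $\kappa=1$.
- For $1<p<\infty$, the penalty $\|w\|_p^p$ has finite asymmetry (Kindermann, 2019). Evaluating at $0$ and $1$ shows that it is at least $\max\{p-1,1/(p-1)\}$.
- The lasso, group lasso and elastic net have $\kappa=\infty$.
- The Huber penalty is differentiable but has $\kappa=\infty$, since $D(u,0)$ is unbounded while $D(0,u)$ is bounded.

## 3. Algorithms in the Idealized Setting

We first suppose that unlabeled data are unlimited.

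**Setting 1.** *Assumption 1 holds. The learner knows $R$, $B$ and every $\Sigma_g$, and receives $n$ labeled examples from each group, independently of $\mathcal H$.*

Labels enter only through comparisons of two predictors. An *$\epsilon$-comparison* is an estimate $\mathsf{Cmp}_g(w,w')$, which we call *accurate* if

$$\big|\mathsf{Cmp}_g(w,w')-\mathsf{Loss}_g(w)+\mathsf{Loss}_g(w')\big|\le\sqrt\epsilon\,\|w-w'\|_g.\tag{3}$$

For a fixed pair, $O(\log(1/\delta)/\epsilon)$ labels give accuracy with probability $1-\delta$ (Lemma 11). Both algorithms begin by choosing an *anchor* for each group:

$$h_g\in\operatorname*{argmin}_{h\in\mathcal H\cup\{0\}}\ \max_{h'\in\mathcal H\cup\{0\}}\big(\mathsf{Cmp}_g(h,h')-\sqrt\epsilon\,\|h-h'\|_g\big).\tag{4}$$

They then try the *levels* $\mathcal L=\{2^j\epsilon:j\ge0,\ 2^j\epsilon\le20\}$ as guesses for $\mathsf{OPT_R}+\Delta$.

The pseudo-label loss of $w$ on group $g$ is $\|w-h_g\|_g^2$. The first algorithm corrects it by a multiple of the affine function
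$$S_g(w)=B-R(h_g)-\langle\nabla R(h_g),w-h_g\rangle,$$
which is nonnegative on $\mathcal F$. It measures the multiplier at the nearby point where $S_g$ is largest. At any other nearby point, the measurement error is then scaled down.

**Algorithm 1 (One multiplier per group).**

1. Split each group's labels into three parts. Use the first part to choose the anchors by (4).
2. For each $r\in\mathcal L$ and each $g$, let $W_{g,r}=\{w\in\mathcal F:\|w-h_g\|_g^2\le2r\}$, and let $p$ maximize $S_g$ over $W_{g,r}$. Using the second part, set
$$\widehat\mu_{g,r}=\frac{\big(\mathsf{Cmp}_g(p,h_g)-\|p-h_g\|_g^2\big)_+}{S_g(p)},$$
or $\widehat\mu_{g,r}=0$ if $S_g(p)=0$.
3. For each $r$ with $\bigcap_gW_{g,r}\neq\emptyset$, let $w_r$ minimize $\max_g\big(\|w-h_g\|_g^2+\widehat\mu_{g,r}S_g(w)\big)$ over this intersection.
4. Using the third part, return the $w_r$ that minimizes $\max_g\big(\mathsf{Cmp}_g(w_r,h_g)+\sqrt\epsilon\,\|w_r-h_g\|_g\big)$.

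Algorithm 1 solves $O(k\log(2/\epsilon))$ convex programs and does not need to know $\kappa$.

To obtain the optimal dependence on $\kappa$, we replace $S_g$ by the slack of the constraint at a midpoint,
$$T_g(w)=B-R\big((w+h_g)/2\big).$$
Groups object to bad proposals, and each objection tightens a cap on this slack.

**Algorithm 2 (Proposals and objections).** Choose the anchors by (4). For each $r\in\mathcal L$ in increasing order, give each group $q=\lceil\log_2(22\kappa)\rceil+2$ fresh batches of labels, set every $s_g=\infty$, and repeat the following steps.

1. By a fixed rule, pick $w\in\bigcap_gW_{g,r}$ with $T_g(w)\le s_g$ for all $g$. If there is none, go to the next level.
2. Each group computes an $(r/2)$-comparison $E_g=\mathsf{Cmp}_g(w,h_g)$ on its current batch. It *objects* if $E_g>40\kappa r$.
3. If no group objects, return $w$.
4. Each objecting group sets $s_g=20\kappa r\,T_g(w)/E_g$ and discards its current batch. If some group has no batch left, go to the next level.

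Step 1 is not a convex problem, so we claim only statistical efficiency for Algorithm 2.

## 4. Generalization Analysis

In the next two theorems, $R$ is any penalty with $\kappa=\kappa(R)<\infty$, and it need not be a block sum. Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. The proofs are in Appendix B.

**Theorem 2 (Leading constant one).** *In Setting 1, $n=O\big(\epsilon^{-1}\log(k\log(2/\epsilon)/\delta)\big)$ labels per group suffice for the output $\widehat w$ of Algorithm 1 to satisfy, with probability at least $1-\delta$,*
$$\max_g\mathsf{Regret}_g(\widehat w)\le\mathsf{OPT_R}+C_\kappa\Big(\mathsf{OPT}_{\mathsf R}^{\frac{\kappa}{\kappa+1}}(\Delta+\epsilon)^{\frac1{\kappa+1}}+\Delta+\epsilon\Big),$$
*where $C_\kappa$ depends only on $\kappa$. For ridge, the bound is $\mathsf{OPT_R}+O\big(\sqrt{\mathsf{OPT_R}(\Delta+\epsilon)}+\Delta+\epsilon\big)$.*

**Theorem 3 (Linear dependence on the asymmetry).** *In Setting 1, $n=O\big(\epsilon^{-1}\log(2\kappa)\log(\kappa k/(\epsilon\delta))\big)$ labels per group suffice for Algorithm 2 to return, with probability at least $1-\delta$, a predictor $\widehat w$ with*
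$$\max_g\mathsf{Regret}_g(\widehat w)\le83\kappa\,(\mathsf{OPT_R}+2\Delta+8\epsilon).$$

Both algorithms are proper. Neither bound involves $d$, $B$ or the conditioning of the matrices $\Sigma_g$.

### 4.1. Lower Bounds

Our lower bounds, proved in Appendix C, give the learner additional power. Two groups are dense and have fully known distributions, and $\mathcal H$ consists of their optimizers. The learner knows all feature marginals and which dense group matches each sparse group. It may output any function $\widehat f:\mathbb R^d\to\mathbb R$.

**Theorem 4 (Asymmetry is necessary).** *Let $\phi$ be a penalty and let $32\le K<\kappa(\phi)$. There are $c,\rho>0$, depending only on $\phi$ and $K$, such that the following holds for block sums of $\phi$ in infinitely many dimensions $d$. For every learner with $n\le cd$, there is an instance with four groups and $\mathsf{OPT_R}+\Delta\le\rho$ on which*
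$$\max_g\mathsf{Regret}_g(\widehat f)\ge K\rho/80$$
*with probability at least $0.9$.*

Call a factor $C$ *attainable* for $\phi$ if, for every $k$ and $\epsilon>0$, there are a number $n$ and a learner with the following property. On every instance of Setting 1 with $k$ groups and a block sum of $\phi$, the worst-group regret is at most $C(\mathsf{OPT_R}+\Delta)+\epsilon$ with probability at least $2/3$. Let $C^*(\phi)$ be the infimum of the attainable factors.

**Corollary 5 (Characterization).** *For every penalty $\phi$,*
$$\max\{1,\kappa(\phi)/80\}\le C^*(\phi)\le166\,\kappa(\phi).$$
*In particular, some factor is attainable if and only if $\kappa(\phi)<\infty$.*

Thus every $\ell_p$ ball with $1<p<\infty$ admits a constant factor, while the elastic net and the Huber penalty do not. For the lasso we can identify the exact order of the regret.

**Theorem 6 (The square root is tight for the lasso).** *Let $R(w)=\|w\|_1$, $0<L\le1$ and $0<\rho\le L/64$, and let $d$ be even and large enough. For every learner with $n\le d\sqrt{\rho/L}/32$, there is an instance with four groups, $\Delta=0$, $\max_gL_g^*\le L$ and $\mathsf{OPT_R}\le\rho$ on which*
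$$\max_g\mathsf{Regret}_g(\widehat f)\ge\sqrt{L\rho}/8$$
*with probability at least $0.9$.*

The last lower bound shows that the labels used by Algorithm 1 are needed.

**Theorem 7 (The rate for ridge).** *Let $d=1$, $R(w)=w^2$ and $B=1$. Let $A\in(0,1/2]$, let $k=2\ell+2$ with $\ell\ge1$, and put*
$$e=\min\Big\{\tfrac12,\sqrt{\log(1+\ell/16)/(2n)}\Big\}.$$
*For every learner there is an instance with $\Delta=0$ and $A^2\le\mathsf{OPT_R}\le4A^2$ on which, with probability at least $3/8$,*
$$\max_g\mathsf{Regret}_g(\widehat f)\ge\mathsf{OPT_R}+\tfrac e4\sqrt{\mathsf{OPT_R}}.$$

Suppose that $\Delta=0$ and $\mathsf{OPT_R}\ge\log k/n$. Theorems 2 and 7 then show that the optimal excess regret for ridge is of order $\sqrt{\mathsf{OPT_R}\log k/n}$, up to replacing $\log k$ by $\log(k\log n)$. For $n=0$ we have $e=1/2$, so the square root in (1) is necessary without labels even for ridge.

## 5. Finite Sample Analysis

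The algorithms use unlabeled data only through $\Sigma_g$, and a spectral approximation is enough. The proof is in Appendix D.

**Theorem 8 (Finite unlabeled samples).** *Let $\epsilon\le1/4$. Suppose the algorithms are run with matrices $\widetilde\Sigma_g$, independent of the labeled examples, that satisfy*
$$\Sigma_g\preceq\widetilde\Sigma_g\preceq(1+\sqrt\epsilon)\Sigma_g.$$
*Then Theorem 2 holds with a larger $C_\kappa$, and Theorem 3 holds with a larger absolute constant in place of $83$.*

For Gaussian features, for example, a rescaled empirical second-moment matrix of $O((d+\log(k/\delta))/\epsilon)$ unlabeled examples per group satisfies this condition with probability $1-\delta$ (Vershynin, 2018, Section 4.7). Given the list $\mathcal H$, the dimension is therefore paid for only in unlabeled data.

## 6. Conclusion and Future Work

A borrowed predictor tells a sparse group approximately where its optimum lies. For block-separable penalties, the asymmetry of the Bregman divergence decides whether a few labels can supply the rest, and it gives the optimal approximation factor up to absolute constants.

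We do not know whether the factor $O(\kappa)$ can be attained efficiently, or whether the dependence on $\Delta$ in Theorem 2 is optimal. It would also be interesting to characterize arbitrary convex classes, for which the choice of a defining penalty is itself part of the problem.

## Appendix A. Relations between the Regret and Its Proxies

We begin with a fact about functions of one variable.

**Lemma 9.** *Let $\psi:\mathbb R\to[0,\infty)$ be convex with asymmetry at most $\kappa<\infty$, and let $J=\psi(0)+\psi(1)-2\psi(1/2)$. Then $J\le D_\psi(1,0)\le2\kappa J$. Moreover, for every $\theta\in(0,1]$,*
$$|\psi'(0)|\le8\kappa\,\theta^{1/\kappa}J+4\kappa\,\psi(0)/\theta.$$

**Proof.** Write $D=D_\psi$ and $\chi(t)=D(t,0)$. The function $\chi$ is nonnegative and convex, has $\chi(0)=\chi'(0)=0$, and has the same Bregman divergence as $\psi$. We have
$$t\chi'(t)=D(t,0)+D(0,t)\ge(1+1/\kappa)\chi(t).$$
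Hence $\theta\mapsto\chi(\theta t)/\theta^{1+1/\kappa}$ is nondecreasing, and

$$\chi(\theta t)\le\theta^{1+1/\kappa}\chi(t)\qquad(t\in\mathbb R,\ 0<\theta\le1).\tag{5}$$

Since $J=\chi(1)-2\chi(1/2)$, this gives
$$\chi(1)\ge J\ge(1-2^{-1/\kappa})\chi(1)\ge\chi(1)/(2\kappa),$$
which is the first claim.

Put $s=1/(4\kappa)$ and $\lambda=-\chi'(-s)\ge0$. Convexity gives $\chi(-s)\le s\lambda$ and $\chi'(1/2)\le2\chi(1)\le4\kappa J$. Also $D(0,1/2)\le J$, because $J=D(0,1/2)+D(1,1/2)$. Therefore
$$D(\tfrac12,-s)=\chi(\tfrac12)-\chi(-s)+\lambda(\tfrac12+s)\ge\lambda/2,$$
$$D(-s,\tfrac12)=D(0,\tfrac12)+s\chi'(\tfrac12)+\chi(-s)\le2J+s\lambda.$$
The asymmetry bound yields $\lambda/2\le2\kappa J+\lambda/4$. Thus $\chi(-s)/s\le\lambda\le8\kappa J$.

Finally, $\psi(t)\ge0$ means that $-t\psi'(0)\le\psi(0)+\chi(t)$. Taking $t=\theta$ and $t=-\theta s$, and using (5), we get
$$-\psi'(0)\le\frac{\psi(0)}\theta+2\kappa\theta^{1/\kappa}J,\qquad \psi'(0)\le\frac{\psi(0)}{\theta s}+8\kappa\theta^{1/\kappa}J.\qquad\blacksquare$$

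Now let $\kappa=\kappa(R)<\infty$. Since $R(0)<B$, Slater's condition holds. Each group therefore has a multiplier $\mu_g\ge0$ with
$$\nabla\mathsf{Loss}_g(w_g^*)+\mu_g\nabla R(w_g^*)=0,\qquad\mu_g\big(B-R(w_g^*)\big)=0.$$
For an anchor $h_g\in\mathcal F$, define the two proxies
$$Q_g(w)=\|w-h_g\|_g^2+\mu_gS_g(w),\qquad M_g(w)=\tfrac12\|w-h_g\|_g^2+2\mu_gT_g(w).$$

**Lemma 10.** *Let $w\in\mathcal F$, $\eta\in(0,1]$ and $C(\eta)=5\kappa(8\kappa/\eta)^\kappa$. Then*

$$|\mathsf{Regret}_g(w)-Q_g(w)|\le\eta Q_g(w)+C(\eta)\,\mathsf{Regret}_g(h_g),\tag{6}$$

$$M_g(w)\le\mathsf{Regret}_g(w)+\mathsf{Regret}_g(h_g),\tag{7}$$

$$\mathsf{Regret}_g(w)\le10\kappa M_g(w)+5\kappa\,\mathsf{Regret}_g(h_g).\tag{8}$$

**Proof.** We drop the subscript $g$. Let $G$ be $\mathsf{Loss}+\mu R$ minus its value at $w^*$. By stationarity, $G\ge0$ on all of $\mathbb R^d$. Its Bregman divergence is $\|u-v\|^2+\mu D_R(u,v)$, so its asymmetry is at most $\kappa$. Complementary slackness gives
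$$\mathsf{Regret}(u)=G(u)+\mu(B-R(u)).$$

Apply Lemma 9 to $\psi(t)=G(h+t(w-h))$, and note that $\psi(0)\le\mathsf{Regret}(h)$. Expanding the definitions,
$$Q(w)=D_\psi(1,0)+\mu(B-R(w)),$$
$$M(w)=J+\mu(B-R(w))+\mu(B-R(h)).$$

The first identity gives $\mathsf{Regret}(w)-Q(w)=\psi(0)+\psi'(0)$ and $J\le Q(w)$. Taking $\theta=(\eta/(8\kappa))^\kappa$ proves (6).

The second identity gives $M(w)=\mathsf{Regret}(w)+\mathsf{Regret}(h)-2\psi(1/2)$, which proves (7).

Taking $\theta=1$ gives
$$\psi(1)=\psi(0)+\psi'(0)+D_\psi(1,0)\le5\kappa\psi(0)+10\kappa J.$$
Adding $\mu(B-R(w))$ to both sides proves (8). $\blacksquare$

## Appendix B. Proofs of the Upper Bounds

### B.1. Comparisons and Anchors

**Lemma 11.** *Fix $w,w'$, $\epsilon\in(0,10]$ and $\delta\in(0,1/2)$. There is an $\epsilon$-comparison that uses $O(\log(1/\delta)/\epsilon)$ labels and is accurate with probability at least $1-\delta$.*

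**Proof.** The loss difference equals $\|w\|_g^2-\|w'\|_g^2-2\mathbf E[y\langle w-w',x\rangle]$, and the first two terms are known. The variable $y\langle w-w',x\rangle$ has variance at most $\|w-w'\|_g^2$. By Chebyshev's inequality, the mean of $\lceil16/\epsilon\rceil$ copies is within $\frac12\sqrt\epsilon\|w-w'\|_g$ of its expectation with probability at least $3/4$. Take the median of $O(\log(1/\delta))$ such means. $\blacksquare$

Since $0$ is added to the list in (4), we may assume $\Delta\le1$ by (2). Put $\Delta'=(\sqrt\Delta+2\sqrt\epsilon)^2$, so that $4\epsilon\le\Delta'\le\min\{9,\,2\Delta+8\epsilon\}$.

**Lemma 12.** *If the comparisons in (4) are accurate, then $\mathsf{Regret}_g(h_g)\le\Delta'$ for every $g$.*

**Proof.** Let $h$ be the best predictor in the list for $g$. Its score in (4) is at most zero, and hence so is the score of $h_g$. By (3) and (2),
$$\mathsf{Regret}_g(h_g)-\mathsf{Regret}_g(h)\le2\sqrt\epsilon\,\|h_g-h\|_g\le2\sqrt\epsilon\Big(\sqrt{\mathsf{Regret}_g(h_g)}+\sqrt{\mathsf{Regret}_g(h)}\Big).$$
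It follows that $\sqrt{\mathsf{Regret}_g(h_g)}\le\sqrt\Delta+2\sqrt\epsilon$. $\blacksquare$

Let $w^\circ$ attain $\mathsf{OPT_R}$, and let $r^*$ be the smallest level that is at least $\mathsf{OPT_R}+\Delta'$. Since $\epsilon\le\mathsf{OPT_R}+\Delta'\le10$, this level exists and $r^*\le2(\mathsf{OPT_R}+\Delta')$. On the event of Lemma 12, inequality (7) gives

$$M_g(w^\circ)\le r^*,\quad\text{and in particular}\quad w^\circ\in W_{g,r^*},\quad\text{for all } g.\tag{9}$$

### B.2. Proof of Theorem 2

The algorithm makes at most $k(k+1)^2+2k|\mathcal L|$ comparisons. Each concerns a pair that is independent of the labels used for it. By a union bound, all are accurate with probability at least $1-\delta$, and we work on this event.

Fix $\eta\in(0,1/2]$, write $r=r^*$, and put
$$b=2\eta r+(C(\eta)+1)\Delta'+\sqrt{2r\epsilon}.$$

*The estimated proxy.* Fix $g$, and let $p$ be the point chosen in Step 2. By (3), (6) and Lemma 12,
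$$|\mathsf{Cmp}_g(p,h_g)-Q_g(p)|\le\sqrt{2r\epsilon}+\Delta'+\eta Q_g(p)+C(\eta)\Delta'\le\eta\mu_gS_g(p)+b.$$
Taking a positive part does not increase the distance to $\mu_gS_g(p)\ge0$. Therefore
$$|\widehat\mu_{g,r}-\mu_g|\,S_g(p)\le\eta\mu_gS_g(p)+b.$$
Every $w\in W_{g,r}$ has $0\le S_g(w)\le S_g(p)$, so the same inequality holds with $w$ in place of $p$. Let $\widehat Q_g(w)=\|w-h_g\|_g^2+\widehat\mu_{g,r}S_g(w)$. On $W_{g,r}$ we now have
$$|\widehat Q_g-Q_g|\le\eta Q_g+b,\qquad|\mathsf{Regret}_g-Q_g|\le\eta Q_g+b.$$

*The candidate at level $r$.* Let $\Lambda=(1+\eta)/(1-\eta)\le3$. On $W_{g,r}$, each of $\widehat Q_g$ and $\mathsf{Regret}_g$ is at most $\Lambda$ times the other plus $4b$. By (9), $w^\circ$ is feasible in Step 3. Hence
$$\max_g\mathsf{Regret}_g(w_r)\le\Lambda\max_g\widehat Q_g(w^\circ)+4b\le\Lambda^2\mathsf{OPT_R}+16b\le(1+16\eta)\mathsf{OPT_R}+16b.$$

*The final selection.* By (3), the worst-group regret of any candidate is at most its score in Step 4 plus $\Delta'$. The score of $w_r$ is at most $\max_g\mathsf{Regret}_g(w_r)+2\sqrt{2r\epsilon}$. So the selection costs at most $2b$.

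Using $\sqrt{2r\epsilon}\le\eta r+\epsilon/\eta$ and $r\le2(\mathsf{OPT_R}+\Delta')$, we conclude that

$$\max_g\mathsf{Regret}_g(\widehat w)\le\mathsf{OPT_R}+O\big(\eta\,\mathsf{OPT_R}+\kappa(8\kappa/\eta)^\kappa(\Delta+\epsilon)\big).\tag{10}$$

The algorithm does not depend on $\eta$. Choosing $\eta=\min\{1/2,\,((\Delta+\epsilon)/\mathsf{OPT_R})^{1/(\kappa+1)}\}$ proves the theorem. $\blacksquare$

### B.3. Proof of Theorem 3

*Accuracy despite reuse.* Each proposal that is not returned consumes a batch, so a level has at most $kq$ proposals. Fix one batch and condition on all other labels. Consider the modified run in which the owner of this batch never objects while using it. The proposals tested on the batch in that run form a fixed list of length at most $kq$. The proposals tested on it in the actual run form a prefix of this list, because the batch is discarded at its first objection.

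A union bound over $k^2q^2|\mathcal L|$ fixed comparisons therefore suffices. With batches of size $O(r^{-1}\log(kq|\mathcal L|/\delta))$ at level $r$, all comparisons, including those in (4), are accurate with probability at least $1-\delta$. Summing over batches and levels gives the stated value of $n$. On this event,

$$|E_g-\mathsf{Regret}_g(w)+\mathsf{Regret}_g(h_g)|\le\sqrt{r/2}\cdot\sqrt{2r}=r.\tag{11}$$

*The algorithm stops by level $r^*$.* Let $r=r^*$, so that $\Delta'\le r$. Suppose that $g$ objects to $w$. By (8), (11) and $E_g>40\kappa r$,
$$2\mu_gT_g(w)\ge M_g(w)-r\ge\frac{E_g-r-5\kappa r}{10\kappa}-r\ge\frac{E_g}{20\kappa}.$$
By (7) and (11), we also have $2\mu_gT_g(w)\le E_g+3r\le1.1E_g$. Thus $\mu_g>0$, and the new cap satisfies

$$r\le2\mu_gs_g\le22\kappa r.\tag{12}$$

By (9), $2\mu_gT_g(w^\circ)\le r$. So $w^\circ$ satisfies every cap, and Step 1 never fails.

Each later objection by $g$ at least halves $s_g$, since the proposal satisfies $T_g(w)\le s_g$. By (12), the group objects at most $1+\log_2(22\kappa)<q$ times. No group runs out of batches, so the algorithm returns at level $r^*$ if it has not returned earlier.

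*The returned predictor.* It draws no objection at some level $r\le r^*$. By (11), its regret on every group is at most
$$40\kappa r+r+\Delta'\le83\kappa(\mathsf{OPT_R}+\Delta').\qquad\blacksquare$$

## Appendix C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 4

Two sparse groups will disagree on many independent cells of coordinates. In each cell, a hidden sign determines which of them presses hard against the constraint.

**Step 1: a nearly flat segment.** We find points $a,b$ and subgradients $\alpha\in\partial\phi(a)$, $\beta\in\partial\phi(b)$ such that, with $\bar a=(a+b)/2$,
$$\Gamma:=\langle\alpha-\beta,a-b\rangle>0,\qquad j:=\phi(a)+\phi(b)-2\phi(\bar a)\le\Gamma/K.$$

If $\phi$ is differentiable, choose $a,b$ with $D_\phi(b,a)>KD_\phi(a,b)$. Then $\Gamma=D_\phi(a,b)+D_\phi(b,a)$ and $j=D_\phi(a,b)-2D_\phi(\bar a,b)\le D_\phi(a,b)$, as required.

Otherwise there are a point $a$, a direction $u$ and $\alpha\in\partial\phi(a)$ with $\langle\alpha,u\rangle<\phi'(a;u)$. Take $b=a+tu$ and any $\beta\in\partial\phi(b)$. Then $\Gamma\ge t(\phi'(a;u)-\langle\alpha,u\rangle)$, while $j=o(t)$ as $t\downarrow0$. A small $t$ works.

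**Step 2: three states with the same penalty.** Fix $z_0$ with $\phi(z_0)>0$ and let $\omega(t)=\phi(tz_0)$. Its right derivative satisfies $\omega'_+(1)>0$. Choose $t_0>1$ with $\omega'_+(t_0)\le2\omega'_+(1)$. For a large enough integer $\nu$, there is $t\in[1,t_0]$ with $\nu(\omega(t)-\omega(1))=j$.

Put $z_1=tz_0$, and choose $\zeta_i\in\partial\phi(z_i)$ and $\gamma\in\partial\phi(\bar a)$. Since $0\le\langle\zeta_i,z_0\rangle\le2\omega'_+(1)$, we have

$$0\le\nu\langle\zeta_i,z_1-z_0\rangle\le2j\qquad(i=0,1).\tag{13}$$

A *cell* consists of $\nu+2$ blocks. Define three states of a cell, each with a subgradient of the cell's penalty:
$$\begin{aligned}
v^+&=(a,b,z_0,\dots,z_0),&\xi^+&=(\alpha,\beta,\zeta_0,\dots,\zeta_0),\\
v^-&=(b,a,z_0,\dots,z_0),&\xi^-&=(\beta,\alpha,\zeta_0,\dots,\zeta_0),\\
v^0&=(\bar a,\bar a,z_1,\dots,z_1),&\xi^0&=(\gamma,\gamma,\zeta_1,\dots,\zeta_1).
\end{aligned}$$
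All three states have the same penalty $B_0>0$.

Let $A=4/K\le1/8$, and define the feature vectors
$$x^1=A(\xi^+-\xi^-)/\Gamma,\qquad x^2=(\xi^++\xi^-)/\Gamma,\qquad x^3=2\xi^0/\Gamma.$$
For $s\in\{+,-\}$, direct computation and (13) give

$$\langle x^1,v^s\rangle=sA,\qquad\langle x^1,v^0\rangle=0,\qquad0\le\langle x^l,v^0-v^s\rangle\le A\quad(l=2,3),\tag{14}$$

$$sx^1+Ax^2=(2A/\Gamma)\,\xi^s,\qquad Ax^3=(2A/\Gamma)\,\xi^0.\tag{15}$$

**Step 3: the instance.** Take $N$ cells and $B=NB_0$. Let $x_i^l$ denote $x^l$ placed in cell $i$, with zeros elsewhere. Draw $\sigma\in\{+,-\}^N$ uniformly. For $s\in\{+,-\}$, let $w^s$ have state $v^s$ in the cells with $\sigma_i=s$, and state $v^0$ in the other cells.

The sparse group $s$ draws $(i,l)$ uniformly from $[N]\times[3]$. It outputs $x=x_i^l$ and $y=\langle w^s,x\rangle+e^s_{i,l}$, where
$$(e^s_{i,1},e^s_{i,2},e^s_{i,3})=\begin{cases}(s,A,0)&\text{if }\sigma_i=s,\\(0,0,A)&\text{otherwise.}\end{cases}$$
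By (15), $-\nabla\mathsf{Loss}_s(w^s)$ is a positive multiple of a subgradient of $R$ at $w^s$. Since $R(w^s)=B$, the point $w^s$ is optimal in $\mathcal F$ for group $s$. Hence, for any function $f$,

$$\mathsf{Regret}_s(f)=\frac1{3N}\sum_{i,l}\big(u_{i,l}^2-2e^s_{i,l}u_{i,l}\big),\qquad u_{i,l}=f(x_i^l)-\langle w^s,x_i^l\rangle.\tag{16}$$

Let $h^s$ have state $v^s$ in every cell, and let $w^\sigma$ have state $v^{\sigma_i}$ in cell $i$. Both lie in $\mathcal F$. For either predictor, a cell with $\sigma_i=s$ contributes zero to the sum in (16). By (14), any other cell contributes at most $A^2+A^2+3A^2$. So both have regret at most $5A^2/3$ on the sparse group $s$.

The dense group $s$ draws $x$ uniformly from the standard basis vectors scaled by a number $\iota>0$, and sets $y=\langle h^s,x\rangle$. Its unique optimizer is $h^s$. Choose $\iota$, independently of $N$, so small that $w^\sigma$ has regret at most $A^2$ on both dense groups. Then Assumption 1 holds with $\Delta=5A^2/3$, and
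$$\mathsf{OPT_R}+\Delta\le10A^2/3.$$
The class, the dense groups and all feature marginals are independent of $\sigma$.

**Step 4: the learner's regret.** Let $n\le AN/16$, and write $f_i=\widehat f(x_i^1)$. Consider the contribution of cell $i$ to $3N(\mathsf{Regret}_+(\widehat f)+\mathsf{Regret}_-(\widehat f))$.

Since $u^2-2eu\ge-e^2$, the terms with $l=2,3$ contribute at least $-2A^2$ in total. For $l=1$, group $-\sigma_i$ contributes a square. Group $\sigma_i$ contributes
$$(f_i-\sigma_iA)^2-2\sigma_i(f_i-\sigma_iA)\ \ge\ \max\big\{-1,\ 2A+f_i^2-2(1+A)\sigma_if_i\big\}.$$

Let $U$ be the set of cells from which no labeled example of a sparse group was drawn, so that $|U|\ge N-2n$. Condition on the sampled indices, the signs outside $U$ and the learner's randomness. The values $f_i$ are then fixed, and the signs in $U$ are independent and uniform. Put
$$Z=\sum_{i\in U}\big(2(1+A)\sigma_if_i-f_i^2\big).$$
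Using $\cosh t\le\exp(t^2/2)$,
$$\mathbf E\exp(Z/3)\le\exp\Big(\sum_{i\in U}f_i^2\big(\tfrac29(1+A)^2-\tfrac13\big)\Big)\le1.$$
Thus $Z\le AN/4$ with probability at least $1-\exp(-AN/12)$, which exceeds $0.9$ for large $N$. On this event,
$$3N\big(\mathsf{Regret}_+(\widehat f)+\mathsf{Regret}_-(\widehat f)\big)\ge2A(N-2n)-\frac{AN}4-2n-2A^2N\ge AN.$$
So one sparse group has regret at least $A/6$. By averaging, this happens with probability at least $0.9$ for some fixed $\sigma$.

**Step 5: scaling.** The labels are bounded by a number $Y\ge1$ that does not depend on $N$. Dividing all features and labels by $Y$ divides every regret by $Y^2$. Set $\rho=10A^2/(3Y^2)$. Then $A/(6Y^2)=K\rho/80$. If $\phi$ is defined on $\mathbb R^m$, then $d=Nm(\nu+2)$, and we may take $c=A/(16m(\nu+2))$. $\blacksquare$

### C.2. Proof of Corollary 5

The upper bound follows from Theorem 3.

Let $32\le K<\kappa(\phi)$ and $0\le C<K/80$. Apply Theorem 4 with $\epsilon<(K/80-C)\rho$ and with $d$ large compared with $n$. This shows that $C$ is not attainable.

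It remains to show that $C^*(\phi)\ge1$. Take two groups supported on the same nonzero feature vector, with labels $t$ and $-t$. For small $t$ each group is fitted exactly in $\mathcal F$, so we may take $\Delta=0$, and $\mathsf{OPT_R}=t^2$. Every predictor has worst-group regret at least $t^2$. $\blacksquare$

### C.3. Proof of Theorem 6

Let $A=\sqrt{\rho/L}\le1/8$ and $N=B=d/2$. We modify Step 3 above. A cell now has two coordinates, and
$$v^+=(1,0),\quad v^-=(0,1),\qquad x^1=A(1,-1),\quad x^2=0,\quad x^3=(1,1).$$
Let $w^s=h^s$ have state $v^s$ in every cell. Use the residuals $(s,0,0)$ if $\sigma_i=s$, and $(0,0,A)$ otherwise.

In a given cell, $\sum_le^s_{i,l}x^l$ equals $As(1,-1)$ or $A(1,1)$. Both $s(1,-1)$ and $(1,1)$ are subgradients of the $\ell_1$ norm at $v^s$. Hence $h^s$ is exactly optimal for the sparse group $s$. Define the dense groups as before, with $\iota\le1$. Then $\Delta=0$, and every $L_g^*$ is at most $1/3$.

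Formula (16) still holds, and the predictor $w^\sigma$ shows that $\mathsf{OPT_R}\le4A^2/3$. Step 4 applies without change. It gives regret at least $A/6$ whenever $n\le AN/16=Ad/32$.

All labels are at most $9/8$ in absolute value. Multiply features and labels by $\sqrt{3L/4}$, which puts the labels in $[-1,1]$. Then $L_g^*\le L$ and $\mathsf{OPT_R}\le LA^2=\rho$, while the learner's regret is at least $LA/8=\sqrt{L\rho}/8$. $\blacksquare$

### C.4. Proof of Theorem 7

In every group, $x=A$ and $y\in\{-1,1\}$. For each sign $s$ there are one dense group and $\ell$ sparse groups with label mean $sA$. Choose a sign $\sigma$ and one sparse group of that sign uniformly at random, and change that group's label mean to $\sigma(A+e)$. Every group of sign $s$ has optimizer $w=s$, so $\Delta=0$.

A prediction $f$ has regret $(f-sA)^2$ on an unchanged group of sign $s$. On the changed group its regret is
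$$(f-\sigma A)^2+2e(A-\sigma f).$$
Let $t=eA/(2A+e)\le\min\{A,e/2\}$. The prediction $\sigma t$ is available in $\mathcal F$ and has worst-group regret $(A+t)^2$. Therefore
$$A^2\le\mathsf{OPT_R}\le(A+t)^2\le\min\{4A^2,\ A^2+\tfrac32eA\}.$$
Any prediction with $\sigma f\le0$ has regret at least $A^2+2eA$ on the changed group. This exceeds $\mathsf{OPT_R}$ by at least $eA/2\ge e\sqrt{\mathsf{OPT_R}}/4$.

It remains to show that $\sigma$ is hard to identify. Let $\mathbb P_0$ be the law of the data when no group is changed, and let $\mathbb P_\sigma$ be its law given $\sigma$. One changed label has $\chi^2$-divergence $e^2/(1-A^2)\le2e^2$ from an unchanged label. The likelihood ratio of $\mathbb P_\sigma$ to $\mathbb P_0$ is an average of $\ell$ variables that are independent and have mean one under $\mathbb P_0$. Hence
$$\chi^2(\mathbb P_\sigma\,\|\,\mathbb P_0)\le\frac{\exp(2ne^2)-1}{\ell}\le\frac1{16}.$$
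Each $\mathbb P_\sigma$ is thus within total variation distance $1/8$ of $\mathbb P_0$, so $\mathbb P_+$ and $\mathbb P_-$ are within $1/4$ of each other. The event $\sigma\widehat f(A)\le0$ therefore has probability at least $3/8$. Averaging gives a fixed instance with the same property. $\blacksquare$

## Appendix D. Proof of Theorem 8

Let $\tau=\sqrt\epsilon\le1/2$ and $V_g=\widetilde\Sigma_g-\Sigma_g$. Define
$$\widetilde{\mathsf{Loss}}_g(w)=\mathsf{Loss}_g(w)+w^\top V_gw.$$
This is a nonnegative quadratic with quadratic part $\widetilde\Sigma_g$, and its value at $0$ is at most one. When run with $\widetilde\Sigma_g$, the estimator of Lemma 11 satisfies (3) for this loss and its norm, since $\Sigma_g\preceq\widetilde\Sigma_g$. Appendices A and B use no other properties of the loss. So (10) and Theorem 3 hold for the modified losses.

We now compare the two notions of regret. Fix $g$ and $w\in\mathcal F$. Let $X$ and $Y$ be the original and modified regrets of $w$, in either order. Let $u$ and $\|\cdot\|$ be the minimizer and the norm belonging to $X$. By (2), $\|w-u\|^2\le X$ and $\|u\|\le1$. Since $0\preceq V_g\preceq\tau\Sigma_g\preceq\tau\widetilde\Sigma_g$,
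$$X\le Y+|(w-u)^\top V_g(w+u)|\le Y+\tau X+2\tau\sqrt X.$$
Solving for $\sqrt X$ gives

$$\sqrt X\le\frac{\sqrt Y+2\tau}{1-\tau}\le\sqrt Y+2\tau(\sqrt Y+2).\tag{17}$$

In particular $X\le8Y+32\epsilon$. Apply this to $w^\circ$, to each group's best predictor in the list, and, in the opposite direction, to the output. This proves the claim for Theorem 3.

For Theorem 2, use the same three applications. In the first two, $Y\le1$. In the third, $Y=O_\kappa(1)$ by (10) with $\eta=1/2$. In each case, (17) gives
$$X\le(1+\eta)Y+O_\kappa(\epsilon/\eta)\qquad\text{for every }\eta\in(0,1/2].$$
Combining these bounds with (10) for the modified losses yields
$$\max_g\mathsf{Regret}_g(\widehat w)\le\mathsf{OPT_R}+O_\kappa\big(\eta\,\mathsf{OPT_R}+\eta^{-\kappa}(\Delta+\epsilon)\big).$$
The choice of $\eta$ from Section B.2 completes the proof. $\blacksquare$
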